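# Nonparametric Density Estimation from Data Sampled with Unknown Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary process with values in $[0,1]$ is observed up to time $T$ at the jumps of a point process. The intensity is an unknown function of time and of the earlier observations, with values in $[a,b]$, $0<a<b$. The sampling times are recorded. We construct one estimator of the marginal distribution function which is consistent for every absolutely regular process, uniformly over such intensities. For marginal densities of Hölder smoothness $s$ and mixing coefficients at most $Ke^{-\gamma t}$, the minimax $L^1$ risk is shown to be of exact order $T^{-1/(2+1/s+b/\kappa)}$. Here $\kappa=\gamma$ under $\phi$-mixing, and $\kappa=\gamma-(b-a)$ under $\beta$-mixing provided this is positive. The minimax risk over the $\beta$-mixing class tends to zero if and only if $\gamma\ge b-a$.

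AMS subject classification. Primary 62G07, Secondary 62M09, 62C20.

Keywords and Phrases: Density estimation, Sampled data, Feedback, Absolute regularity, Minimax rates.

## 1. Introduction

Inference from a randomly sampled process has mostly been studied for sampling times independent of the process. See Masry (1983) for density estimation, Chorowski and Trabs (2016) for diffusions, and Brandes, Curato and Stelzer (2023) for the inheritance of mixing. Prakasa Rao (1990) allowed a general stochastic intensity $\{\lambda_t\}$. His Proposition 8.2 shows, under regularity conditions, that the delta-family estimator is asymptotically unbiased at $x$ exactly when $T^{-1}\int_0^TE[\lambda_t\mid X_t=x]\,dt\to1$. One cannot expect this when, for instance, a physician sets the date of the next examination in the light of the earlier readings. The usual remedies model the intensity, as in Lin, Scharfstein and Rosenheck (2004), or the process, as in Duffie and Glynn (2004).

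We ask whether the bias can be removed with neither model, and at what cost. The process takes values in $[0,1]$. The intensity is an arbitrary unknown function of time and of the past sampling times and readings, subject only to $0<a\le\lambda_t\le b$. It need not be stationary.

If the sampling times are recorded, absolute regularity without any rate suffices for consistent estimation of the marginal distribution function. The same holds for a density in a known Hölder class (Theorem 4.3). The cost is determined in Theorem 7.1, for Hölder smoothness $s$, geometric mixing with exponent $\gamma$, and $a<b$. A known intensity permits the rate $T^{-1/(2+1/s)}$. With an unknown one, the minimax $L^1$ rate is
$$T^{-1/(2+1/s+b/\gamma)}\quad(\phi\text{-mixing}),\qquad T^{-1/(2+1/s+b/(\gamma-b+a))}\quad(\beta\text{-mixing},\ \gamma>b-a).$$
Both rates are attained by discarding every observation that does not follow a long gap. Under $\beta$-mixing with $\gamma<b-a$, no estimator is uniformly consistent. Without the sampling times, none is uniformly consistent for any $\gamma$ (Theorem 7.2).

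Two recent works are closest to ours. For independent vectors with coordinates missing at random, Zou, Hu, Kremling and Näf (2026) show that, under positivity, an unknown mechanism affects their rate only through a constant. For a single mixing path, we find that it changes the exponent. Hu and Wager (2023) obtain a minimax exponent depending on mixing and overlap, for policy evaluation under a known behaviour policy. The balance behind our $\phi$-mixing upper bound resembles theirs. We know of no earlier version of Theorem 4.3 or of the threshold $\gamma=b-a$.

Several of our tools are borrowed. Lemma 3.1(i) is the ignorability principle of Rubin (1976). Section 4 uses exponential weighting (Kivinen and Warmuth (1999)), applied to stationary series by Györfi and Lugosi (2002), with restarts in the spirit of Willems (1996). The use of long gaps is akin to identification at infinity (Chamberlain (1986)). Hiding the selection variable in the fine structure of an observation is the idea of Robins and Ritov (1997).

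## 2. Preliminaries

Let $X=\{X_t,t\ge0\}$ be a stationary process with values in $[0,1]$, right continuous with left limits, and let $P_X$ be its law. Let $\mu$, $F$ and $f$ denote the law, the distribution function and the density (when it exists) of $X_0$. Write $\theta_t$ for the shift and $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. Put
$$D(t,m)=\|P(\theta_{t+m}X\in\cdot\mid X_u,u\le t)-P_X\|_{TV},$$
$$\beta(m)=\sup_tE\,D(t,m),\qquad \phi(m)=\sup_t\operatorname{ess\,sup}D(t,m).$$
The process is *absolutely regular* if $\beta(m)\to0$.

Let $\tau_1<\tau_2<\cdots$ be the sampling times and $N$ their counting process. Put $\tau_0=0$, $G_i=\tau_i-\tau_{i-1}$ and $Y_i=X_{\tau_i}$. The *record* at time $t$ is $R_t=\{(\tau_i,Y_i):0<\tau_i\le t\}$, and $\mathcal G_t=\sigma(R_t)$. Estimators are functions of $R_T$.

**Definition 2.1.** Fix $0<a<b$. A *rule* is a Borel function $\ell$ of a time and a record, with values in $[a,b]$. Let $\Pi$ be a unit Poisson process on $(0,\infty)\times[0,b]$, independent of $X$. Its points $(t,u)$ are called *candidates*. Under the rule $\ell$, a candidate gives a sampling time if and only if $u\le\lambda_t=\ell(t,R_{t-})$.

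Thus $N$ has intensity $\lambda_t$ with respect to $\mathcal H_t=\sigma(X)\vee\sigma(\Pi|_{(0,t]})$. We put $M_t=N_t-\int_0^t\lambda_u\,du$.

For $s,L>0$, let $\Sigma$ be the set of densities on $[0,1]$ whose derivative of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\mathcal C$ be the set of distribution functions of laws on $[0,1]$. It is a compact convex subset of $L^2[0,1]$ of diameter one, and $\|\cdot\|$ will be the norm of that space. Put $\Phi(y)=1_{[y,1]}\in\mathcal C$.

**Lemma 2.1.** There is a uniformly continuous map $\Gamma:\mathcal C\to(\Sigma,\|\cdot\|_1)$ with $\Gamma(F)=f$ whenever $f\in\Sigma$.

*Proof.* The set $\Sigma$ is convex and compact, and $f\mapsto F$ is affine, continuous and one-to-one on it. Compose the metric projection onto the image with the inverse map. ∎

For $\gamma>0$ and $K\ge1$, let $\mathcal P_\phi$ be the class of processes with $f\in\Sigma$ and $\phi(t)\le Ke^{-\gamma t}$ for all $t$. Define $\mathcal P_\beta$ likewise. The minimax risks are
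$$\mathcal R_T(\mathcal P)=\inf_{\hat f}\ \sup_{X\in\mathcal P}\ \sup_\ell\ E\|\hat f-f\|_1 .$$
Put $\kappa=\gamma$ for $\mathcal P_\phi$ and $\kappa=\gamma-(b-a)$ for $\mathcal P_\beta$. When $\kappa>0$ and $T>1$, let

(2.1) $\qquad r_T=T^{-1/(2+1/s+b/\kappa)},\qquad m_T=\kappa^{-1}\log(1/r_T),\qquad h_T=1/\lceil r_T^{-1/s}\rceil .$

Observe that $Te^{-bm_T}=r_T^{-2-1/s}$. Constants $c$ and $C$ depend only on $a,b,\gamma,K,s,L$.

## 3. Some properties of sampling with feedback

Conditional laws indexed by time are chosen jointly measurable. Inside time integrals, statements about them are needed only for almost every $t$.

**Lemma 3.1.** Let $P^b$ be the probability under the constant rule $b$.

(i) On $\sigma(X)\vee\mathcal G_t$, the density $dP/dP^b$ is $\mathcal G_t$-measurable and at most $e^{(b-a)t}$. Hence the conditional law of $X$ given $R_t$ has a version common to all rules.

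(ii) We have $P(N_{t+m}=N_t\mid X,\mathcal G_t)=e^{-bm}W(t,m)$, where
$$W(t,m)=\exp\int_t^{t+m}\{b-\ell(u,R_t)\}\,du\in[1,e^{(b-a)m}].$$
On $\{N_{t+m}=N_t\}$, the conditional laws of $X$ given $\mathcal G_{t+m}$ and given $\mathcal G_t$ coincide.

(iii) The variable $\Delta(t,m)=\|P(\theta_{t+m}X\in\cdot\mid\mathcal G_t)-P_X\|_{TV}$ satisfies $E\Delta(t,m)\le\beta(m)$ and $\Delta(t,m)\le\phi(m)$ a.s.

*Proof.* Given $X$, the likelihood ratio of $N$ on $(0,t]$ is
$$\prod_{\tau_i\le t}(\lambda_{\tau_i}/b)\ \exp\int_0^t(b-\lambda_u)\,du$$
(Brémaud (1981), Chapter VI). This is a function of $R_t$, and (i) follows by Bayes' formula.

Until the first observation after $t$, the intensity is $\ell(u,R_t)$. This gives the probability in (ii). As that probability is $\mathcal G_t$-measurable, the event is conditionally independent of $X$ given $\mathcal G_t$. On the event we have $R_{t+m}=R_t$, and (ii) follows.

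Finally, $R_t$ is a function of $\{X_u,u\le t\}$ and the independent process $\Pi$. Convexity gives $\Delta(t,m)\le E[D(t,m)\mid\mathcal G_t]$, which proves (iii). ∎

Let $\pi_t$ be the conditional law of $X_t$ given $R_{t-}$, and let $F_t$ be its distribution function.

**Lemma 3.2.** For Borel $g\ge0$,

(3.1) $\qquad E\sum_ig(\tau_i,R_{\tau_i-},Y_i)=E\int_0^\infty\lambda_t\int g(t,R_{t-},y)\,\pi_t(dy)\,dt .$

If $Z_t$ is bounded, $\mathcal H_t$-predictable and real or $L^2[0,1]$-valued, then

(3.2) $\qquad E\big\|\int_0^TZ_t\,dM_t\big\|^2=E\int_0^T\|Z_t\|^2\lambda_t\,dt .$

If $Z_t$ is a bounded real Borel function of $(t,R_{t-})$, then

(3.3) $\qquad E\big\|\sum_{\tau_i\le T}Z_{\tau_i}\{\Phi(Y_i)-F_{\tau_i}\}\big\|^2\le E\int_0^TZ_t^2\lambda_t\,dt .$

*Proof.* The process $g(t,R_{t-},X_t)$ is $\mathcal H_t$-predictable. The left side of (3.1) therefore equals $E\int g(t,R_{t-},X_t)\lambda_t\,dt$, and we condition on $R_{t-}$. Relation (3.2) is the usual isometry (Prakasa Rao (1990), Theorem 3.2), applied to each coordinate. By (3.1), $\pi_{\tau_i}$ is the conditional law of $Y_i$ given $(\tau_i,R_{\tau_i-})$. The terms in (3.3) are thus martingale differences, and the bound follows. ∎

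## 4. $\{X_t\}$ is absolutely regular

We first show that it is enough to forecast the process from the record.

**Proposition 4.1.** Let $q_t$ be a $\mathcal C$-valued Borel function of $(t,R_{t-})$. Then
$$E\Big\|\frac1T\int_0^Tq_t\,dt-F\Big\|\le\Big\{\frac1TE\int_0^T\|q_t-F_t\|^2dt\Big\}^{1/2}+\frac2{\sqrt{aT}}+\Big\{\frac2T\int_0^T\beta(t)\,dt\Big\}^{1/2}.$$

*Proof.* Write
$$\int_0^T\{\Phi(X_t)-F_t\}\,dt=\sum_{\tau_i\le T}\frac{\Phi(Y_i)-F_{\tau_i}}{\lambda_{\tau_i}}-\int_0^T\frac{\Phi(X_t)-F_t}{\lambda_t}\,dM_t .$$
By (3.2) and (3.3), each term on the right has second moment at most $T/a$. Further, $|\mathrm{Cov}(1\{X_0\le x\},1\{X_t\le x\})|\le\beta(t)$. Hence $E\|T^{-1}\int_0^T\Phi(X_t)\,dt-F\|^2\le2T^{-1}\int_0^T\beta(t)\,dt$. The triangle inequality completes the proof. ∎

We now construct the forecast. Fix a countable algebra generating the Borel sets of pairs (time, record), and a countable dense subset of $\mathcal C$. Let $p_1,p_2,\dots$ be the simple functions built from these. For every finite measure on the pairs, they are dense in $L^2$ among the $\mathcal C$-valued Borel maps.

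An *expert* is a vector $e=(j,m,J,k_0,\dots,k_{n-1})$, where $j,m,J$ are positive integers, $n=\lceil T/(Jm)\rceil$ and $1\le k_l\le J$. It divides time into the blocks $(lJm,(l+1)Jm]$, and *restarts* in block $l$ at time $u_l=(lJ+k_l)m$. For $t$ in block $l$ its forecast is
$$q^e_t=\Phi(0)\quad(t\le u_l),\qquad q^e_t=p_j(t-u_l,R^{u_l}_{t-})\quad(t>u_l).$$
Here $R^u_{t-}$ is the record of the interval $(u,t)$, with times measured from $u$. The weights $w(e)=2^{-j-m-J}J^{-n}$ sum to one. Define

(4.1) $\qquad w_t(e)=w(e)\exp\Big\{-\tfrac12\sum_{\tau_i<t}\|\Phi(Y_i)-q^e_{\tau_i}\|^2\Big\},\qquad q_t=\dfrac{\sum_ew_t(e)q^e_t}{\sum_ew_t(e)},$

(4.2) $\qquad \hat F_T=\dfrac1T\displaystyle\int_0^Tq_t\,dt .$

This estimator involves neither $a$, $b$ nor the mixing coefficients.

The function $z\mapsto\exp(-\|z\|^2/2)$ is concave on the unit ball. By Jensen's inequality, the observation at $\tau_i$ multiplies $\sum_ew_t(e)$ by at most $\exp(-\|\Phi(Y_i)-q_{\tau_i}\|^2/2)$. Hence, for every record and every $e$,

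(4.3) $\qquad \sum_{\tau_i\le T}\|\Phi(Y_i)-q_{\tau_i}\|^2\le\sum_{\tau_i\le T}\|\Phi(Y_i)-q^e_{\tau_i}\|^2+2\log\dfrac1{w(e)} .$

**Proposition 4.2.** If $X$ is absolutely regular, the forecast (4.1) satisfies
$$\sup_\ell\ \frac1TE\int_0^T\|q_t-F_t\|^2dt\to0\quad\text{as }T\to\infty .$$

*Proof.* Fix $\varepsilon\in(0,1)$. Choose an integer $m$ with $\beta(m)\le\varepsilon^2$, and then $J$ with $e^{bm}\le\varepsilon J$ and $\log J\le\varepsilon J$. Let $p(t,R_{t-})$ be the conditional mean of $\Phi(X_t)$ given $R_{t-}$ under $P^b$. Choose $j$ so that

(4.4) $\qquad e^{(b-a)Jm}\,E^b\displaystyle\int_0^{Jm}\|(p-p_j)(t,R_{t-})\|^2dt\le\varepsilon Jm .$

None of these choices depends on the rule or on $T$.

Call a time $u$ *good* if $\Delta(u,0)\le\varepsilon$. Let $k_l$ be the first $i\in\{1,\dots,J\}$ for which $t_i=(lJ+i)m$ is good, and put $k_l=J$ if there is none. Let $q_t^*$ be the forecast of the resulting random expert. The restarts are $\mathcal G_t$-stopping times, so $q_t^*$ is a function of $(t,R_{t-})$. We bound its error before and after the restart.

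The event $\{k_l\ge i\}$ belongs to $\mathcal G_{t_{i-1}}$. By Lemma 3.1(iii), $P(\Delta(t_{i-1},m)>\varepsilon)\le\varepsilon$. Suppose that $k_l\ge i$ and $\Delta(t_{i-1},m)\le\varepsilon$. With conditional probability at least $e^{-bm}$ there is no observation in $(t_{i-1},t_i]$. In that case $t_i$ is good by Lemma 3.1(ii), and $k_l=i$. Therefore $P(k_l\ge i)\le\varepsilon+e^{bm}P(k_l=i)$. Summing over $i$ gives

(4.5) $\qquad Ek_l\le\varepsilon J+e^{bm}\le2\varepsilon J .$

Now condition on $\mathcal G_u$, on the event that the restart occurs at the good time $u$. The later record is obtained by applying a rule $\ell'$, determined by $R_u$, to $\theta_uX$ and an independent copy of $\Pi$. Let $P'$ be the conditional law of the shifted process and record. Let $P''$ be the law obtained by applying $\ell'$ to a process with law $P_X$. Since $u$ is good, $\|P'-P''\|_{TV}\le\varepsilon$.

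Regard $F_{u+t}$ as a function $F'$ of $t$ and the shifted record, and write $\Phi$ for $\Phi(X_{u+t})$. The conditional mean of $\Phi$ given the shifted record is $F'$ under $P'$. Under $P''$ it is $p$, by Lemma 3.1(i). Hence
$$\begin{aligned}E'\|p_j-F'\|^2&=E'\{\|\Phi-p_j\|^2-\|\Phi-F'\|^2\}\\&\le E''\{\|\Phi-p_j\|^2-\|\Phi-F'\|^2\}+2\varepsilon\\&\le E''\|p_j-p\|^2+2\varepsilon .\end{aligned}$$
By Lemma 3.1(i) and (4.4), the integral of the right side over $0\le t\le Jm$ is at most $3\varepsilon Jm$. Together with (4.5), this bounds the contribution of each block to $E\int\|q_t^*-F_t\|^2dt$ by $5\varepsilon Jm$.

Inequality (4.3) holds for the random expert, whose weight is not random. Subtract $\sum_{\tau_i\le T}\|\Phi(Y_i)-F_{\tau_i}\|^2$ from both sides and take expectations. By (3.1),
$$E\int_0^T\|q_t-F_t\|^2\lambda_t\,dt\le E\int_0^T\|q^*_t-F_t\|^2\lambda_t\,dt+2(j+m+J)\log2+2n\log J .$$
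As $n\log J\le\varepsilon T+\log J$, the upper limit of the supremum in the statement is at most $(5b+2)\varepsilon/a$. Let $\varepsilon\to0$. ∎

**Theorem 4.3.** For every absolutely regular $X$, the estimator (4.2) satisfies
$$\sup_\ell E\|\hat F_T-F\|\to0\quad\text{as }T\to\infty .$$
If in addition $f\in\Sigma$, then $\sup_\ell E\|\Gamma(\hat F_T)-f\|_1\to0$.

*Proof.* Combine Propositions 4.1 and 4.2 with Lemma 2.1. ∎

## 5. $\{X_t\}$ is geometrically mixing

For $1/h$ an integer, divide $[0,1]$ into cells of length $h$. Let $\delta_h(x,y)$ be the kernel of the orthogonal projection onto the functions which are polynomials of degree less than $s$ on each cell. It is bounded by $C/h$, and it vanishes unless $x$ and $y$ lie in the same cell. For $f\in\Sigma$, the projection of $f$ is uniformly within $Ch^s$ of $f$.

Fix $m>0$ and let $A_t=1\{t-\tau_{N_{t-}}>m\}$. Let $\sigma_1<\sigma_2<\cdots$ be the sampling times $\tau_i$ with $G_i>m$. With $k=\lceil aTe^{-bm}/4\rceil$, define

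(5.1) $\qquad \tilde f_T(x)=1\{\sigma_k\le T\}\ \dfrac1k\displaystyle\sum_{j=1}^k\delta_h(x,X_{\sigma_j}).$

**Proposition 5.1.** If $f\in\Sigma$ and $Te^{-bm}\ge1$, then for every rule
$$E\|\tilde f_T-f\|_1\le C\Big[h^s+(Te^{-bm}h)^{-1/2}+\min\{\phi(m),\,e^{(b-a)m}\beta(m)\}\Big].$$

*Proof.* A candidate $(t,u)$ with $u\le a$ and no other candidate during the preceding $m$ units of time, where $t>m$, yields some $\sigma_j$. Among the first $\lceil bT/2\rceil$ candidates, the number of these is binomial with mean at least $aTe^{-bm}/2$. Apply Chebyshev's inequality to this number and to the number of candidates in $(0,T]$. We obtain $P(\sigma_k>T)\le C/(Te^{-bm})$.

Whether a sampling time $t$ is $\sigma_j$ is decided by $(t,R_{t-})$. By (3.1), $\pi_{\sigma_j}$ is therefore the conditional law of $X_{\sigma_j}$ given $(\sigma_j,R_{\sigma_j-})$. Using independent auxiliary variables, couple $X_{\sigma_j}$ maximally with a variable $X_j^*$, for $j=1,2,\dots$ in turn. Given $(\sigma_j,R_{\sigma_j-})$ and the earlier auxiliary variables, $X^*_j$ has law $\mu$ and differs from $X_{\sigma_j}$ with probability $\|\pi_{\sigma_j}-\mu\|_{TV}$. In particular the $X_j^*$ are independent. The estimator $k^{-1}\sum_{j\le k}\delta_h(\cdot,X_j^*)$ has $L^1$ risk at most $C\{h^s+(kh)^{-1/2}\}$.

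Each failure of the coupling costs at most $C/k$ in $L^1$. By Lemma 3.1(ii),

(5.2) $\qquad A_t\|\pi_t-\mu\|_{TV}\le A_t\,\Delta(t-m,m),\qquad E[A_t\mid\mathcal G_{t-m}]\le e^{-am}\qquad(t>m).$

The expected number of failures with $j\le k$ and $\sigma_j\le T$ is thus at most $k\phi(m)$. By (3.1) and (5.2), it is also at most
$$b\int_m^TE[A_t\Delta(t-m,m)]\,dt\le bTe^{-am}\beta(m)\le\frac{4b}a\,k\,e^{(b-a)m}\beta(m).$$
The result follows. ∎

**Remarks 5.1.** The factor $e^{(b-a)m}$ arises because a rule can slow down at precisely those times when the process is about to mix badly. Long gaps then over-represent such times. Section 6 shows that no other estimator avoids this loss.

**Proposition 5.2.** If $\gamma=b-a$, then $\mathcal R_T(\mathcal P_\beta)\to0$.

*Proof.* Fix $m$. Let $n_m$ be the number of $\sigma_j$ in $(m,m+T/2]$. Let $\hat F^{(m)}$ be the empirical distribution function of the corresponding readings, or $\Phi(0)$ if $n_m=0$. A bar will denote the average over $t\in[0,T/2]$. All error terms are uniform over $\mathcal P_\beta$ and the rules.

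By (3.2), (3.3) and (5.2),
$$n_m\ge a\int_0^{T/2}A_{t+m}\,dt-O_P(\sqrt T),$$
$$n_m\|\hat F^{(m)}-F\|\le b\int_0^{T/2}A_{t+m}\Delta(t,m)\,dt+O_P(\sqrt T).$$
The variable $A_{t+m}-e^{-bm}W(t,m)$ is $\mathcal G_{t+m}$-measurable and centred given $\mathcal G_t$. So is its product with $\Delta(t,m)$. Both processes are therefore uncorrelated at lags exceeding $m$. We may thus replace $A_{t+m}$ by $e^{-bm}W(t,m)$ in both integrals, at a cost $O_P(\sqrt T)$. Since $W\ge1$ and $\|\hat F^{(m)}-F\|\le1$, it follows that
$$E\|\hat F^{(m)}-F\|\le\frac ba\,EQ_m+o(1),\qquad Q_m=\frac{\overline{W(\cdot,m)\Delta(\cdot,m)}}{\overline W_m},\qquad \overline W_m=\overline{W(\cdot,m)} .$$

Put $\chi_m=e^{\gamma m}\overline{\Delta(\cdot,m)}$, so that $E\chi_m\le K$. Fix an integer $n$ and let $m$ run through $n,2n,\dots,n^3$. Recall that $W(t,m)$ increases with $m$ and lies in $[1,e^{\gamma m}]$.

If $\overline W_m>e^{\gamma n}$, then $Q_m\le e^{-\gamma n}\chi_m$. Otherwise we use
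$$W(t,m)\Delta(t,m)\le W(t,m)-W(t,m-n)+e^{\gamma(m-n)}\Delta(t,m),$$
which gives $Q_m\le\log(\overline W_m/\overline W_{m-n})+e^{-\gamma n}\chi_m$. These logarithms telescope to at most $\gamma n$.

The average of the $n^2$ estimators $\hat F^{(m)}$ therefore has risk at most $(b/a)(\gamma/n+Ke^{-\gamma n})+o(1)$. Since $n$ is arbitrary, Lemma 2.1 completes the proof. ∎

## 6. Lower bounds

We first describe an auxiliary experiment in which the sampler has some advance information. We then show that it is a limit of mixtures of experiments in our classes.

Let $m>0$ and $0\le\varepsilon\le1/4$. Let $\psi$ be continuous with $|\psi|\le1$ and $\int_0^1\psi=0$. Put
$$f=1+\varepsilon\psi,\qquad g_{\pm1}=f\mp\psi/2 .$$
Then $g_{1}$ and $g_{-1}$ are densities with average $f$. Let $v:[0,m]\to[0,(b-a)/2]$ be continuous.

Take a Poisson process of *resets* with rate $\gamma$, independent of $\Pi$. Let $\nu(t)$ be the number of resets in $(0,t]$. To each candidate time $t$ attach independent fair signs $\xi^0_t,\xi^1_t,\dots$, and put $V_t=\xi_t^{\nu(t)}$.

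Suppose that the last observation was made at $\tau$. At a candidate time $\tau+t$ the sampler receives the *hint* $\zeta=\xi^{\nu(\tau)}_{\tau+t}$. The hint equals $V_{\tau+t}$ if there has been no reset since $\tau$, and is independent of it otherwise. For $t\le m$ the sampler uses the following intensity.

* Case $\phi$: $\ b-v(t)+\zeta v(t)$.
* Case $\beta$: $\ a+v(t)+\zeta v(t)$ if there has been no reset since $\tau$, and $b$ otherwise.

For $t>m$, and before the first observation, the intensity is $b$. All these values lie in $[a,b]$. Given the foregoing variables, the readings $Y_i$ are independent with densities $g_{V_{\tau_i}}$. This defines the *auxiliary experiment*.

**Lemma 6.1.** For every $T$, the law of $R_T$ in the auxiliary experiment is a limit in total variation of mixtures of laws of $R_T$ generated as in Definition 2.1. Every process in these mixtures has marginal density $f$. It satisfies $\phi(u)\le e^{-\gamma u}$ in Case $\phi$, and $\beta(u)\le e^{-\gamma u}$ in Case $\beta$.

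*Proof.* The construction has three parameters $\omega>0$, $d>0$ and $n\in\mathbb N$.

*Labels.* Replace the signs by independent stationary $\pm1$-valued processes $\xi^0,\xi^1,\dots$, each switching at rate $\omega$. Again put $V_t=\xi_t^{\nu(t)}$. The *label* $S_t$ consists of:

* the sign $V_t$;
* the list of the integers $\lceil(t'-t)/d\rceil$, over the switching times $t'\in(t,t+m]$ of $\xi^{\nu(t)}$;
* in Case $\beta$ only, the integer $\lceil(t''-t)/d\rceil$, where $t''$ is the first reset after $t$.

Then $S$ is a right continuous step process with countably many values, and it is jointly stationary with the resets. Put $p(z)=P(S_0=z)$. Write $g_z$ for $g_{\pm1}$, according to the sign contained in $z$. Thus $\sum_zp(z)g_z=f$.

*The process.* Divide $[0,1]$ into $n$ equal intervals $I$. By means of $F$, identify each $I$ with a circle of length $\mu(I)$. Cut this circle into arcs of lengths $p(z)\int_Ig_z$, one for each label $z$, and rotate them together through an angle $\vartheta_I$. Let $B_z$ be the union of the arcs with label $z$. These sets are disjoint and $\mu(B_z)=p(z)$.

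At time zero, at each jump of $S$ and at each reset, let $X$ take a new value, drawn independently from $\mu(\cdot\mid B_{S_t})$. Between these times $X$ is constant. For fixed angles, $X$ is stationary with marginal law $\sum_zp(z)\mu(\cdot\mid B_z)=\mu$, and $S_t$ is a Borel function of $X_t$.

*Mixing.* Let $H$ be the event that a reset occurs in $(t,t+u]$. On $H$, the path up to $t$ is determined by the resets up to $t+u$, the $\xi^j$ with $j\le\nu(t)$, and the draws made up to $t$. The path $\theta_{t+u}X$ is built from the later resets, the $\xi^j$ with $j\ge\nu(t+u)>\nu(t)$, and draws made after $t$. Given $H$, it is therefore independent of the path up to $t$ and has law $P_X$. Consequently
$$D(t,u)\le P(H^c\mid X_{t'},t'\le t).$$
The right side has mean $e^{-\gamma u}$. In Case $\phi$ it equals $e^{-\gamma u}$, because the path up to $t$ is independent of the later resets.

*The rule.* From the last reading $X_\tau$ the rule recovers $S_\tau$. It computes the hint, and in Case $\beta$ whether a reset has occurred, as though the rounded times in $S_\tau$ were exact. It then uses the intensity prescribed above. This is a rule in the sense of Definition 2.1.

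*The limit.* Mix over independent uniform angles. The sampling times are functions of $(S,\Pi)$ and do not involve the angles or the draws. Let $E_\omega$ be the event that any two successive candidates in $(0,T]$ are separated by a reset or a jump of $V$. On $E_\omega$ the readings come from different draws. Also $P(E_\omega)\to1$ as $\omega\to\infty$, and this probability does not involve $d$ or $n$.

First let $n\to\infty$. Condition on $\Pi$, the resets and the $\xi^j$, on the event $E_\omega$. The readings choose their intervals independently of each other and of the angles, $Y_i$ falling in $I$ with probability $\int_Ig_{V_{\tau_i}}$. With probability tending to one the chosen intervals are distinct. In that case the uniform angles make the readings independent, with laws $\mu(\cdot\mid I)$. Moreover $\sum_I1_If\int_Ig_{\pm1}/\mu(I)\to g_{\pm1}$ uniformly. Hence the conditional law of the readings converges in total variation to the product of the densities $g_{V_{\tau_i}}$.

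Next let $d\to0$. Rounding misleads the rule only if a candidate in $(0,T]$ lies within $d$ of a reset, or of a switch of some $\xi^j$ with $j\le\nu(T)$. The probability of this tends to zero.

Finally let $\omega\to\infty$. Given $\Pi$ and the resets, the times and the signs $V_{\tau_i}$ now depend only on finitely many variables $\xi^j_t$, with $j\le\nu(T)$ and $t\le T$ a candidate time. Their law converges in total variation to that of independent fair signs. In each of the three limits, dominated convergence removes the conditioning. ∎

In the auxiliary experiment, fresh signs are used at each candidate, and the sampler uses only the resets that have already occurred. By the strong Markov property, the pairs $(G_i,V_{\tau_i})$, $i\ge2$, are independent copies of a pair $(G,V)$. They are independent of $(\tau_1,V_{\tau_1})$, and $V_{\tau_1}$ is a fair sign independent of $\tau_1$. None of these laws involves $\varepsilon$ or $\psi$.

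**Lemma 6.2.** Suppose that $\kappa\ne0$. There are constants $c\in(0,1/2]$ and $C$ such that, for every $m$, the function $v$ can be chosen to give
$$E[V\mid G]=\eta\,1\{G\le m\}.$$
Here $\eta=ce^{-\kappa m}$ if $\kappa>0$, and $\eta=c$ if $\kappa<0$. If $\kappa>0$, then also $P(G>m)\le Ce^{-bm}$.

*Proof.* Hints are ignored after time $m$, so $E[V\mid G=t]=0$ for $t>m$. Let $t\le m$.

In Case $\phi$, the gap has hazard rate $b-v(t)$ and is independent of the resets. Hence $E[V\mid G=t]=e^{-\gamma t}v(t)/(b-v(t))$. Take
$$c=\frac{b-a}{2b},\qquad v(t)=\frac{b\eta e^{\gamma t}}{1+\eta e^{\gamma t}} .$$
Then the conditional mean is $\eta$, and $v\le(b-a)/2$. Also $\int_0^mv\le bc/\gamma$, so $P(G>m)\le e^{bc/\gamma}e^{-bm}$.

In Case $\beta$, let $e^{-bt}x(t)$ be the probability that $G>t$ and no reset has occurred by time $t$. Let $e^{-bt}y(t)$ be the probability that $G>t$ and a reset has occurred. Then
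$$x(t)=\exp\Big(-\kappa t-\int_0^tv\Big),\qquad y(t)=\gamma\int_0^tx .$$
The gap has density $e^{-bt}\{(a+v)x+by\}$. With $\rho=y/x$, it follows that $E[V\mid G=t]=v/(a+v+b\rho)$. We therefore define $v$ through the differential equation

(6.1) $\qquad v=\dfrac\eta{1-\eta}(a+b\rho),\qquad \rho'=\gamma+(\kappa+v)\rho,\qquad \rho(0)=0 .$

The solution continues as long as it stays bounded. It satisfies $v\le2\eta(a+b\rho)$ and
$$\rho(t)=\gamma\int_0^t\exp\Big\{\kappa(t-u)+\int_u^tv\Big\}\,du .$$

Suppose $\kappa>0$. As long as $\int_0^tv\le1$, we have $\rho(t)\le(e\gamma/\kappa)e^{\kappa t}$. Hence $v(t)\le C_0\,c\,e^{-\kappa(m-t)}$, with $C_0=2(a+be\gamma/\kappa)$. Choose $c$ so that $C_0c<\min\{\kappa,(b-a)/2\}$. Then $\int_0^tv$ cannot reach one on $[0,m]$, and $v\le(b-a)/2$ there. Also
$$P(G>m)=e^{-bm}\{x(m)+y(m)\}\le(1+\gamma/\kappa)e^{-bm}.$$

Suppose $\kappa<0$. As long as $v\le|\kappa|/2$, we have $\rho\le2\gamma/|\kappa|$, and so $v\le2c(a+2b\gamma/|\kappa|)$. Choose $c$ to make this less than $|\kappa|/2$. The solution then exists for all time, and $v<|\kappa|/2<(b-a)/2$. ∎

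**Proposition 6.3.** Let $\mathcal P$ be $\mathcal P_\phi$ or $\mathcal P_\beta$, and let $T>1$. Then $\mathcal R_T(\mathcal P)\ge c\,r_T$ if $\kappa>0$, and $\mathcal R_T(\mathcal P)\ge c$ if $\kappa<0$.

*Proof.* Take $(m,h)=(m_T,h_T)$ if $\kappa>0$, and $(m,h)=(T,1)$ if $\kappa<0$. Let $v$ and $\eta$ be as in Lemma 6.2, and put $\varepsilon=\eta/2$. Fix a nonzero smooth function $\psi_0$ supported in $(0,1)$, with $|\psi_0|\le1$ and $\int\psi_0=0$. For $\alpha\in\{-1,1\}^{1/h}$ put
$$f_\alpha(x)=1+c_1h^s\sum_j\alpha_j\psi_0(x/h-j+1).$$
If $c_1$ is a small enough constant, then $f_\alpha\in\Sigma$ and $f_\alpha=1+\varepsilon\psi$ with $|\psi|\le1$.

In the auxiliary experiment for $f_\alpha$, the law of the sampling times does not depend on $\alpha$. Given the times, the readings are independent. If $i\ge2$ and $G_i\le m$, the density of $Y_i$ is
$$f_\alpha-\eta\psi/2=1 .$$
The remaining readings have density $f_\alpha$. If $\kappa>0$, their expected number up to time $T$ is at most
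$$1+EN_T\,P(G>m)\le1+CTe^{-bm}\le Ch^{-2s-1}.$$
If $\kappa<0$, there is at most one of them.

Let $\alpha$ and $\alpha'$ differ in one coordinate. The Kullback–Leibler divergence between $f_\alpha$ and $f_{\alpha'}$ is at most $6c_1^2h^{2s+1}$. The divergence between the two laws of $R_T$ is therefore at most $Cc_1^2$. By Pinsker's inequality, their total variation distance is at most $1/4$ when $c_1$ is small.

By Lemma 6.1, each of these laws is within $1/8$ of a mixture $P_\alpha$ of laws generated by rules and by processes in $\mathcal P$ with marginal density $f_\alpha$. Thus $\|P_\alpha-P_{\alpha'}\|_{TV}\le1/2$. The maximal risk of an estimator is at least its average risk under the $P_\alpha$.

We finish with Assouad's argument (Tsybakov (2009), Chapter 2). On the cell where $\alpha$ and $\alpha'$ differ, $f_\alpha$ and $f_{\alpha'}$ are at $L^1$ distance $2c_1h^{s+1}\|\psi_0\|_1$. The average risk on each cell is hence at least $c_1h^{s+1}\|\psi_0\|_1/2$. Summing over the $1/h$ cells gives $c_1h^s\|\psi_0\|_1/2$, as required. ∎

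## 7. Minimax rates

**Theorem 7.1.** Let $0<a<b$, $\gamma,s,L>0$ and $K\ge1$. As $T\to\infty$:

(i) $\mathcal R_T(\mathcal P_\phi)\asymp T^{-1/(2+1/s+b/\gamma)}$;

(ii) if $\gamma>b-a$, then $\mathcal R_T(\mathcal P_\beta)\asymp T^{-1/(2+1/s+b/(\gamma-b+a))}$;

(iii) if $\gamma=b-a$, then $\mathcal R_T(\mathcal P_\beta)\to0$, but more slowly than every negative power of $T$;

(iv) if $\gamma<b-a$, then $\liminf\mathcal R_T(\mathcal P_\beta)>0$.

The rates in (i) and (ii) are attained by (5.1), with $m=m_T$ and $h=h_T$.

*Proof.* With the choices (2.1), each term in Proposition 5.1 is $O(r_T)$. Together with Proposition 6.3, this proves (i), (ii) and (iv). The convergence in (iii) is Proposition 5.2. The class with exponent $b-a$ contains the class with any larger exponent. The power in (ii) tends to zero as $\gamma\downarrow b-a$, and the rest of (iii) follows. ∎

Prakasa Rao (1990) does not require the sampling times to be observed. Under feedback they are indispensable for uniform consistency.

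**Theorem 7.2.** For $a<b$ and every $\gamma>0$,
$$\inf_{n\ge1}\ \inf_{\hat f}\ \sup_{X\in\mathcal P_\phi}\ \sup_\ell\ E\|\hat f(Y_1,\dots,Y_n)-f\|_1>0 .$$

*Proof.* Use Case $\phi$ of Lemma 6.2 with $m=1$, and put $\varepsilon=EV/2\in(0,1/4]$. Take $\psi=\pm c_1\psi_0$, with $c_1\le1$ so small that both densities $f_\pm=1\pm\varepsilon c_1\psi_0$ belong to $\Sigma$. In both auxiliary experiments, $Y_2,Y_3,\dots$ are independent of each other and of $Y_1$. Their common density is $f_\pm-(EV)\psi/2=1$. The two laws of $(Y_1,\dots,Y_n)$ are thus within $1/4$ in total variation.

Since $\lambda_t\ge a$, the probability $P(N_T<n)$ tends to zero uniformly as $T\to\infty$. Lemma 6.1 therefore gives two mixtures under which the laws of $(Y_1,\dots,Y_n)$ are within $1/2$. The maximal risk is then at least $\|f_+-f_-\|_1/4$, whatever $n$ may be. ∎

## 8. Remarks

**Remarks 8.1.** If the rule is known, one may use $T^{-1}\sum_{\tau_i\le T}\delta_h(x,Y_i)/\lambda_{\tau_i}$. By (3.2), this differs from $T^{-1}\int_0^T\delta_h(x,X_t)\,dt$ by a term with integrated mean square at most $C/(Th)$. Since $\int\delta_h(x,y)\delta_h(x,y')\,dx=\delta_h(y,y')$ is bounded by $C/h$, the time average has integrated variance at most $C(Th)^{-1}\int_0^\infty\beta$. The rate $T^{-1/(2+1/s)}$ is thus attained for every $\gamma>0$. The loss in Theorem 7.1 is due entirely to ignorance of the rule.

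**Remarks 8.2.** Replacing $[a,b]$ by $[ka,kb]$ with $k>1$ supplies more observations but worsens the exponents. Over $\mathcal P_\beta$ it destroys uniform consistency as soon as $k(b-a)>\gamma$. Discarding observations does not restore the original problem, since the rule has reacted to them.

**Remarks 8.3.** Theorem 4.3 concerns a fixed process, whereas the processes in Section 6 change with $T$. So for $\gamma<b-a$ one estimator is consistent at every member of $\mathcal P_\beta$, while none is uniformly consistent. The processes in Section 6 have rapidly varying step paths. Our lower bounds say nothing about narrower models, such as diffusions with smooth coefficients.

**Remarks 8.4.** We have not determined the exact rate at $\gamma=b-a$, nor whether Theorem 4.3 extends to all strongly mixing processes. The estimator (5.1) is tuned with knowledge of $a,b,\gamma$ and $s$, and adaptation is not considered here.
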